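# BF-Max with Random Offsets: the Optimal Failure Exponent of Monotone Bit Flipping with a Fixed Number of Extra Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BF-Max decoder flips, in each iteration, one bit with the largest counter. Its Decoding Failure Rate (DFR) has been modeled under independence assumptions, when the number of iterations equals the number $t$ of errors. We analyze $t+2k$ iterations, for every fixed $k\ge0$, without heuristic assumptions. We consider quasi-cyclic moderate-density parity-check codes whose prime circulant size $r$ grows, with $t$ and the column weight $v$ proportional to $\sqrt r$, and keys that pass a simple test. When its counters are initialized with small random offsets, BF-Max has DFR $\exp(-(k+1)Dv+o(v))$, for an explicit constant $D$. This holds for almost every such key, and on average over them. No decoder that flips one bit per iteration, and never favors a smaller counter over a larger one, has a better exponent. Without offsets, BF-Max reaches the same exponent with a number of additional iterations that depends on neither $k$ nor $r$.

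## I. Introduction

Cryptosystems based on Quasi-Cyclic Moderate-Density Parity-Check (QC-MDPC) codes, such as BIKE [1], decrypt with variants of Gallager's Bit-Flipping (BF) algorithm [2]. Decoding failures reveal information about the secret key [3], so chosen-ciphertext security requires a DFR that is exponentially small in the security parameter [4]. In these schemes, the column weight $v$ and the number of errors $t$ are both of order $\sqrt n$, where $n$ is the code length.

Few unconditional results cover this regime. Tillich [5] showed that one parallel iteration corrects $\Omega(\sqrt n\ln\ln n/\ln n)$ errors on typical MDPC codes, while his bound for $\Theta(\sqrt n)$ errors assumes independence. Santini et al. [6] obtained assumption-free bounds for a single iteration. Longer executions have been studied through statistical models: for two or three parallel iterations [7], [8], for step-by-step decoders [9], and for the error floor [10].

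Baldelli, Baldi, Chiaraluce and Santini [11] proposed BF-Max and derived a closed formula for its DFR. Their work leaves three questions open.

First, the formula covers exactly $t$ iterations, so one wrong flip is fatal. The decoder performs very well with more iterations in simulations [12], but the value of an extra iteration is not known. Second, the formula treats the residual error as uniformly random, although the decoder selects which errors survive. Third, the case for flipping the bit with the largest counter is made only heuristically.

*Our contribution.* We address these questions asymptotically, for QC-MDPC codes with prime circulant size $r$, $v\sim\alpha\sqrt r$ and $t\sim\beta\sqrt r$. Keys must pass an efficient test, whose acceptance probability can be made arbitrarily close to one. Let

$$\delta=e^{-2\alpha\beta},\qquad \theta=\ln\frac{1+\delta}{1-\delta},\qquad D=\theta\delta. \tag{1}$$

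For fixed $k$, we prove that the best DFR of a monotone decoder (Section II-B) with $t+2k$ iterations is

$$\exp\big(-(k+1)Dv+o(v)\big).$$

So each pair of extra iterations adds as much to the exponent as the first $t$ iterations together. The optimum is achieved by BF-Max when a small random offset is added, once, to each counter. For $k=0$, the exponent is the one predicted in [11]. For the unmodified decoder, we prove that the exponent lies between $(k+1-k_0)D$ and $(k+1)D$, with an explicit constant $k_0$.

To our knowledge, this is the first exact failure exponent proved for a step-by-step decoder on QC-MDPC codes. Randomized flipping itself is not new: noise is added to the flipping metric in [13], and a random processing order is used to support a DFR model in [14]. Weak keys, which motivate our test, are studied in [15], [16].

## II. Notation and background

We fix $\alpha,\beta>0$ and an integer $n_0\ge2$. The prime $r$ tends to infinity, with $n=n_0r$, $v/\sqrt r\to\alpha$ and $t/\sqrt r\to\beta$. We set

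$$p=\frac vr,\qquad \delta_u=(1-2p)^u,\qquad \zeta=\frac{\sqrt{\ln\ln r}}{\ln r},$$

so that $\delta_t\to\delta$. The mean of a function $\psi$ over $\mathbb Z_r$ is written $\overline\psi$. An event is *rare* if its probability is $e^{-\omega(v)}$. Asymptotic estimates may depend on the fixed parameters, but are uniform over the keys and sets under consideration.

### A. QC-MDPC codes

A *key* consists of $v$-subsets $H_1,\dots,H_{n_0}$ of $\mathbb Z_r$. In a random key they are independent and uniform. Their members are the *key elements*, and members of different blocks are regarded as distinct.

A column (or bit) is a pair $j=(i_j,x_j)\in\{1,\dots,n_0\}\times\mathbb Z_r$. It takes part in the parity checks $N(j)=x_j+H_{i_j}$. For a set $W$ of columns, $N(W)=\bigcup_{j\in W}N(j)$. For $j\neq j'$ we write $g(j,j')=|N(j)\cap N(j')|$, and $g_{\max}$ is the largest of these overlaps.

Given a constant $\Gamma$, a key is *admissible* if:

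- **(T1)** $\big|\sum_{a\in H_i}\chi(a)\big|\le v^{2/3}$ for every $i$ and every nontrivial character $\chi$ of $\mathbb Z_r$;
- **(T2)** $\sum_{j'\ne j}\big(g(j,j')!\big)^{1/4}\le\Gamma r$ for every column $j$.

The test needs one Fourier transform per block and the $O(v^2)$ differences between key elements. Condition (T2) implies

$$g_{\max}=O\Big(\frac{\ln r}{\ln\ln r}\Big),\qquad \sum_{j'\neq j}M^{g(j,j')}=O(r)\quad\text{for every constant }M\ge 1. \tag{2}$$

**Lemma II.1.** *A random key is admissible with probability at least $1-\Gamma_0/\Gamma-o(1)$, where $\Gamma_0$ depends only on $\alpha$ and $n_0$.*

*Proof.* Condition (T1) holds with probability $1-o(1)$, by Hoeffding's inequality for sampling without replacement [17] and a union bound.

The overlap $g(j,j')$ counts the pairs $(a,b)\in H_{i_j}\times H_{i_{j'}}$ with a prescribed difference. If there are at least $\ell$ such pairs, then $m=\lceil\ell/2\rceil$ of them are disjoint. Indeed, within one block they form paths in a cycle of length $r$. Hence $\Pr[g(j,j')\ge\ell]\le (v^2/r)^m/m!$.

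Since $(\ell!)^{1/4}\le\sqrt{2^m m!}$, the sum in (T2) has expectation $O(r)$. By cyclic symmetry there are only $n_0$ sums to consider, and Markov's inequality concludes the proof. ∎

From now on, $\Gamma>\Gamma_0$ is fixed.

### B. Bit-Flipping decoding

The error support $E$ is a uniformly random set of $t$ columns. The *residual* $R$ is the set of positions where the decoder's estimate differs from the error, so initially $R=E$. A flip is *correct* if it removes a position from $R$, and *wrong* otherwise. Decoding fails if it ends with $R\ne\varnothing$.

For any set $R$ of columns, let $X_R(y)=-1$ if check $y$ contains an odd number of them, and $X_R(y)=1$ otherwise. The counter $\sigma_j$ is the number of unsatisfied checks in $N(j)$. We use the *bias* $\mu(R)=\overline{X_R}$ and the *score*

$$c_j(R)=-\frac1v\sum_{y\in N(j)}X_R(y)=\frac{2\sigma_j}{v}-1.$$

Flipping $j$ changes each other score $c_{j'}$ by at most $2g(j,j')/v$, and

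$$\mu(R\triangle\{j\})=\mu(R)+2p\,c_j(R). \tag{3}$$

We consider decoders of the following form, with an integer parameter $0\le\Delta\le v$.

> **Algorithm 1.**
> 1. Draw independent uniform offsets $\xi_j\in\{0,\dots,\Delta\}$, one per column.
> 2. While the syndrome is nonzero and fewer than $\mathtt{IterMax}$ flips have been made, select one bit, flip it, and update the syndrome and the counters.

The decoder is *monotone* if, given the past, $j$ is at least as likely to be selected as $j'$ whenever $\sigma_j+\xi_j>\sigma_{j'}+\xi_{j'}$. The rule may otherwise depend on the key, the syndrome and the earlier flips. An example is the uniform choice among the bits whose counter reaches an adaptive threshold.

We call BF-Max$_\Delta$ the monotone decoder that selects a uniformly random maximizer of $\sigma_j+\xi_j$. The decoder of [11] is BF-Max$_0$. Offsets can be added to the counters at initialization, so the $O(n^{1.5}\log n)$ implementation in [11] carries over.

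### C. Two standard tools

The first tool is a form of the expander mixing lemma.

**Lemma II.2.** *Suppose that all nontrivial character sums of $K\subseteq\mathbb Z_r$ have modulus at most $2v^{2/3}$, and that $|\psi|\le r^{1/100}$. Then, for either choice of sign, all but $o(r^{3/4})$ points $y$ satisfy*

$$\Big|\sum_{b\in K}\psi(y\pm b)-|K|\,\overline\psi\Big|\le v\,r^{-1/50}. \tag{4}$$

*Proof.* By Parseval's identity, the squares of the left-hand sides add up to at most $4v^{4/3}r^{1+1/50}$. So (4) fails for $O(r^{2/3+3/50})$ points. ∎

**Lemma II.3.** *Suppose that $O(v)$ events are revealed in sequence, each with conditional probability at most $r^{-1/5}$. Then it is rare that more than $\zeta v$ of them occur. This remains true after a union bound over $e^{O(v)}$ such sequences.*

*Proof.* The probability is at most $e^{O(v)}r^{-\zeta v/5}=\exp\big(O(v)-v\sqrt{\ln\ln r}/5\big)$. ∎

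## III. BF-Max: the failure exponent

### A. Main intuition

When $u$ errors remain, their scores are near $\delta_u$, and the other scores are near $-\delta_u$. An error-free bit is flipped only if its score crosses this gap, which is narrowest at the start. For independent checks, crossing it has probability about $e^{-Dv}$. Each wrong flip wastes two iterations, so a failure needs $k+1$ crossings.

There are two obstacles to a proof. First, the checks are not independent, since the same few key elements define all the columns. Second, the order of the corrections depends on the error. An unfavorable order could raise the score of an error-free bit, and there are exponentially many possible residuals. The offsets remove the second obstacle: they are too small to close the gap, but large enough to dictate the order.

### B. Main result

**Theorem III.1.** *In the setting of Section II, there are sets $\mathcal K_r$, containing all but an $e^{-\omega(v)}$ fraction of the admissible keys, with the following property. Fix $k\ge0$, let $\mathtt{IterMax}=t+2k$, and let $D$ be as in (1). Then, uniformly over the keys in $\mathcal K_r$:*

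*(a) Every monotone decoder has*
$$\mathrm{DFR}\ge\exp\big(-(k+1)Dv-o(v)\big).$$

*(b) If $v/(\ln r)^{1/3}\le\Delta=o(v)$, then* BF-Max$_\Delta$ *has*
$$\mathrm{DFR}=\exp\big(-(k+1)Dv+o(v)\big).$$

*(c)* BF-Max$_0$ *has*
$$\mathrm{DFR}\le\exp\big(-(k+1-k_0)Dv+o(v)\big),\qquad k_0=\frac{\beta}{\alpha D}\ln\coth(\alpha^2D).$$

*The same three statements hold for the DFR averaged over all admissible keys.*

The last sentence follows from the others, since the keys outside $\mathcal K_r$ contribute $e^{-\omega(v)}$ to the average. In particular, let the security parameter be $\lambda=Cv$ for a constant $C$. For large $r$, the decoder in (b) has average DFR below $2^{-\lambda}$ with only $2\lfloor C\ln2/D\rfloor$ extra iterations, whatever the values of $\alpha$ and $\beta$.

**Remark III.1.** For each $u\le t$, the formula of [11, Proposition 4.2] compares the largest of $n-u$ binomial counters of parameter $(1-\delta_u)/2+o(1)$ with the largest of $u$ binomial counters of parameter $(1+\delta_u)/2+o(1)$. For fixed $\varepsilon>0$, it is rare that the second maximum is below $(1+\delta-\varepsilon)v/2$: either $u\ge\sqrt t$, or the parameter tends to 1. For $u=t$, that maximum is typically $(1+\delta+o(1))v/2$. Binomial tail estimates then evaluate the formula as $e^{-Dv+o(v)}$, in agreement with (b) for $k=0$.

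**Remark III.2.** Some restriction on the decoder is needed in (a). An unrestricted rule could run a longer decoder internally and then flip only the bits of its output.

## IV. BF-Max: distribution of the counters

### A. Counters of the errors

The next proposition holds for all subsets of $E$ at once, so it applies to any order of corrections.

**Proposition IV.1.** *Fix an admissible key. Outside a rare event, the following hold for all $S\subseteq E$:*

*(i) $\mu(S)=\delta_{|S|}+O(\zeta)$;*

*(ii) $\frac1{|A|}\sum_{j\in A}c_j(S)=\delta_{|S|}+O\big(\sqrt\zeta+\zeta v/|A|\big)$ for every nonempty $A\subseteq S$;*

*(iii) $\max_{j\in S}c_j(S)\ge\delta_{|S|}-o(1)$ if $S\neq\varnothing$.*

*Proof.* (i) List $E$ in random order and fix a subset of the indices. Insert the corresponding columns one at a time. Call the insertion of $j$ into the current set $S'$ *atypical* if $|c_j(S')+\mu(S')|>r^{-1/50}$.

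By Lemma II.2, applied to $X_{S'}$ and each $H_i$, an insertion is atypical with conditional probability at most $r^{-1/5}$. By Lemma II.3, outside a rare event, each of the $2^t$ index sets has at most $\zeta v$ atypical insertions.

By (3), an insertion multiplies the bias by $1-2p$, up to an additive error. This error is at most $2pr^{-1/50}$ for a typical insertion, and at most $4p$ otherwise. The total error is $O(\zeta)$.

(ii) This follows deterministically from (i). Let $d(y)$ be the number of columns of $A$ in check $y$, so that $\overline d=p|A|$. Let $c$ be the average in (ii). Choose $A'\subseteq A$ by including each column independently with probability $q\le1/2$, and put $\tau=q\overline d$. Then

$$\mathbb E\,X_{A'}(y)=(1-2q)^{d(y)}=1-2q\,d(y)+Q(y),\qquad\text{with }Q(y)\ge0.$$

By (i), $\mathbb E\,\mu(A')=(1-2qp)^{|A|}+O(\zeta)$, and hence $\overline Q=O(\tau^2+\zeta)$. Since $X_{S\setminus A'}=X_SX_{A'}$, we get

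$$\mathbb E\,\mu(S\setminus A')=\mu(S)+2\tau c+O(\tau^2+\zeta).$$

Applying (i) directly to $S\setminus A'$ gives instead

$$\mathbb E\,\mu(S\setminus A')=\delta_{|S|}\Big(1+\frac{2qp}{1-2p}\Big)^{|A|}+O(\zeta)=\delta_{|S|}(1+2\tau)+O(\tau^2+\zeta).$$

Thus $c=\delta_{|S|}+O(\tau+\zeta/\tau)$. Take $\tau=\min\{\overline d/2,\sqrt\zeta\}$.

(iii) If $|S|\ge\zeta v(\ln\ln r)^{1/4}$, apply (ii) with $A=S$. Otherwise $|S|g_{\max}=o(v)$ by (2), and every column of $S$ has score $1-o(1)$. ∎

### B. Counters of a few given bits

We now show that, on the checks of any bounded set of columns, a random column behaves like a Poisson process of intensity $p$.

**Proposition IV.2.** *Fix $\ell$, $M\ge1$ and $\varepsilon>0$. Outside a rare set of keys, every admissible key has the following property. For all sets $W$ of at most $\ell$ columns and all $w:N(W)\to[0,M]$,*

$$\Big|\frac1n\sum_{s\notin W}\ \prod_{y\in N(s)\cap N(W)}w(y)-\exp\Big(p\sum_{y\in N(W)}(w(y)-1)\Big)\Big|\le\varepsilon. \tag{5}$$

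*Proof.* It suffices to average over the columns $s$ of one block $i$, which we identify with $\mathbb Z_r$. Let $P$ be the set of pairs $(j,a)$ with $j\in W$ and $a\in H_{i_j}$. We move the weight of the check $x_j+a$ to the pair $(j,a)$. If several pairs give the same check, all but one receive weight 1.

A *hit* of a column $s\notin W$ is a triple $h=(j,a,b)$ with $(j,a)\in P$, $b\in H_i$ and $s=x_j+a-b$. The number of hits of $s$ is $Z(s)=\sum_{j\in W}g(s,j)$. For every constant $C\ge1$, (2) gives

$$Z(s)=o(\ln r),\qquad\sum_{s\notin W}C^{Z(s)}=O(r). \tag{6}$$

By (6) and the Cauchy–Schwarz inequality,

$$\text{the sum of }M^{Z(s)}\text{ over any }o(r)\text{ hits is }o(r). \tag{7}$$

Let $\psi(s)$ be the product of the weights $w(j,a)$ over the hits of $s$, with $\psi=0$ on $W$. For a hit $h$ of $s$, let $\psi_h$ be the same product with $h$ omitted.

Fix a small $\rho>0$. We claim that, outside a rare set of keys, for all $w:P\to[0,M]$ and $f:P\to[-M,M]$,

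$$\frac1r\sum_{h=(j,a,b)}f(j,a)\,\psi_h=p\,\overline\psi\sum_Pf+O(\rho)+o(1), \tag{8}$$

where the constant in $O(\rho)$ does not depend on $\rho$. This is an approximate form of the identity behind the Chen–Stein method [18].

The claim implies the proposition. Let $F(z)$ be the value of $\overline\psi$ for the weights $1+z(w-1)$, with $0\le z\le 1$, and let $\Lambda=p\sum_P(w-1)=O(1)$. With $f=w-1$, (8) reads $F'(z)=\Lambda F(z)+O(\rho)+o(1)$. Since $F(0)=1-o(1)$, we get $F(1)=e^\Lambda+O(\rho)+o(1)$, and we choose $\rho$ small enough.

It remains to prove (8). By (6), rounding the weights down to multiples of $\rho$ changes both sides by $O(\rho)$. We may therefore restrict to $e^{O(v)}$ weight functions.

*Step 1: excluding a rare set of keys.* Generate each block as a random ordered list, so that weights and sets of key elements can be specified by indices.

For a set $B$ of key elements, define $\psi^B$ like $\psi$, but using only the hits with $a,b\notin B$. Let $K=H_i\setminus B$. Call $y$ *bad* if (4), with the minus sign, fails for $\psi^B$ and $K$. Call $a\in B$ *spoiled* if $x_j+a$ is bad for some $(j,a)\in P$.

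The bad points are determined by the key elements outside $B$. Suppose that there are at most $r^{3/4}$ of them, and reveal the elements of $B$ one at a time. Each is spoiled with conditional probability at most $r^{-1/5}$. By Lemma II.3 we may assume, for all $e^{O(v)}$ choices of $(W,w,B)$, that

$$\text{if at most }r^{3/4}\text{ points are bad, then at most }\zeta v\text{ elements are spoiled.} \tag{9}$$

We may also assume that no $y$ has more than $2\zeta v+1$ representations as a sum of elements from two given blocks. Indeed, a newly revealed element completes such a representation with probability $O(r^{-1/2})$. It completes at most two, and at most one representation uses the same element twice. So Lemma II.3 applies again.

Now fix such an admissible key, together with $W$, $w$ and $f$. Choose $B$ at random, including each key element independently with probability $\rho$. We evaluate in two ways the expectation of

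$$\Sigma=\frac1{\rho r}\sum_{(j,a)\in P,\ a\in B}f(j,a)\sum_{b\in K}\psi^B(x_j+a-b).$$

*Step 2: first evaluation.* By (T1) and Hoeffding's inequality, with probability $1-o(1)$ the set $K$ satisfies the hypothesis of Lemma II.2, and

$$|K|=(1-\rho+o(1))v,\qquad \sum_{(j,a)\in P,\ a\in B}f(j,a)=\rho\sum_Pf+o(v).$$

Since $\psi^B\le r^{o(1)}$, at most $r^{3/4}$ points are then bad. By (9) and (7), spoiled elements contribute $o(1)$ to $\Sigma$. Applying (4) to the others gives

$$\Sigma=(1-\rho)\,p\,\overline{\psi^B}\sum_Pf+o(1).$$

By (6), $\Sigma=O(1/\rho)$ for every $B$. Also $\psi^B(s)\ne\psi(s)$ with probability at most $2\rho Z(s)$, so $\mathbb E\,\overline{\psi^B}=\overline\psi+O(\rho)$. Therefore $\mathbb E\,\Sigma$ equals the right-hand side of (8).

*Step 3: second evaluation.* Consider a hit $h=(j,a,b)$ of $s$. The key elements $a$ and $b$ are distinct, since otherwise $s=j\in W$. Call $h$ *repeated* if $a$ also occurs in another hit $(j',a',b')$ of $s$. For given $j,j',a$ there are two cases:

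- If $a'=a$, then $b'-b=x_{j'}-x_j\neq0$, which leaves at most $g_{\max}$ values of $b$.
- If $b'=a$, then $a'+b=2a+x_j-x_{j'}$, which leaves at most $2\zeta v+1$ values of $b$.

So there are $o(r)$ repeated hits, and by (7) they can be ignored.

For any other hit, condition on $a\in B$. With probability at least $1-2\rho Z(s)$, no other key element occurring in a hit of $s$ lies in $B$. In that case $b\in K$ and $\psi^B(s)=\psi_h$. By (6), $\mathbb E\,\Sigma$ equals the left-hand side of (8), up to $O(\rho)+o(1)$. ∎

To define $\mathcal K_r$, apply Proposition IV.2 with $\ell=M=1/\varepsilon$ tending to infinity slowly enough that the excluded set remains rare. For keys in $\mathcal K_r$, (5) holds with error $o(1)$ for all fixed $\ell$ and $M$. By Lemma II.1, $\mathcal K_r$ contains all but an $e^{-\omega(v)}$ fraction of the admissible keys.

The next result takes the place of the independence assumption. Let $(Y_u(y))_{u\ge0}$, for $y\in\mathbb Z_r$, be independent Markov chains on $\{\pm1\}$. Each starts at 1 and changes sign with probability $p$ at every step.

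**Proposition IV.3.** *Fix $\ell,L,C$, and take a key in $\mathcal K_r$ and a set $W$ of at most $\ell$ columns. Let $j_1,\dots,j_m$, with $m\le t$, be a uniformly random sequence of distinct columns outside $W$, and write $X_u=X_{\{j_1,\dots,j_u\}}$. For all $0\le u_1,\dots,u_L\le m$ and $f_1,\dots,f_L:N(W)\to[-C,C]$,*

$$\mathbb E\exp\Big(\sum_{l,y}f_l(y)X_{u_l}(y)\Big)=e^{o(v)}\ \mathbb E\exp\Big(\sum_{l,y}f_l(y)Y_{u_l}(y)\Big).$$

*Proof.* Define

$$\phi_u(y,x)=\mathbb E\Big[\exp\sum_{l:\,u_l\ge u}f_l(y)Y_{u_l}(y)\ \Big|\ Y_u(y)=x\Big]\in[e^{-LC},e^{LC}],$$

$$V_u=\prod_{y\in N(W)}\Big(\phi_u(y,X_u(y))\exp\sum_{l:\,u_l<u}f_l(y)X_{u_l}(y)\Big).$$

The two expectations in the statement are $\mathbb E\,V_m$ and $V_0$. Put $w(y)=\phi_{u+1}(y,-X_u(y))/\phi_{u+1}(y,X_u(y))$. The Markov property of $Y$ gives

$$\frac{V_{u+1}}{V_u}=\frac{\prod_{y\in N(j_{u+1})\cap N(W)}w(y)}{\prod_{y\in N(W)}\big(1+p(w(y)-1)\big)}.$$

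The denominator is $e^{\Lambda}+o(1)$, where $\Lambda=p\sum_y(w(y)-1)=O(1)$. By (5), the conditional expectation of the numerator is also $e^\Lambda+o(1)$. The columns already used do not affect this, since there are $O(\sqrt r)$ of them and each product is at most $r^{o(1)}$.

Hence $\mathbb E[V_{u+1}\mid j_1,\dots,j_u]=(1+o(1))V_u$ uniformly. Multiplying over $m=O(v)$ steps proves the claim. ∎

## V. BF-Max: bounding the DFR

Throughout this section the key belongs to $\mathcal K_r$.

### A. Order of the corrections

List $E$ by decreasing offsets, breaking ties at random. Offsets are independent of $E$, so this list is a uniformly random sequence of distinct columns. We show that the decoder nearly follows it.

**Lemma V.1.** *Let $\Delta\ge v/(\ln r)^{1/3}$ and fix $\gamma>0$. Outside a rare event, the following holds for every set $W$ of at most $k+1$ columns. Suppose that* BF-Max$_\Delta$ *has so far made wrong flips only in $W$, and has corrected $m$ elements of $E\setminus W$. Then these elements and the first $m$ listed elements of $E\setminus W$ have symmetric difference of size at most $2\gamma t$.*

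*Proof.* Put $z(j)=\xi_j/\Delta$, $\eta=2\Delta/v$ and $\kappa=(\ln r)^{-1/7}$. The decoder maximizes $c_j+\eta z(j)$.

We assume the conclusions of Proposition IV.1. We also assume that no interval of length $2\sqrt\kappa$ contains $z(j)$ for more than $\gamma t$ errors $j$. The opposite event is rare, as its probability is at most $(\Delta+1)2^t(3\sqrt\kappa)^{\gamma t}$.

Let $z_1\ge\dots\ge z_{t'}$ be the values of $z$ on $E\setminus W$, and let $h=\lceil\sqrt\zeta\,v\rceil$. If $m=0$ or $m>t'-h$, the claim is immediate. Otherwise, let $e_i$ be the $i$-th corrected element of $E\setminus W$, and let $S_i=R\setminus W$ just before its correction. Outside $W$, the scores for $R$ and for $S_i$ differ by $O(g_{\max}/v)$.

At least $h$ of the first $i+h$ listed elements are still in $S_i$. By Proposition IV.1(ii), one of them has score at least $\delta_{|S_i|}-O(\sqrt\zeta)$. Since the decoder chose $e_i$,

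$$c_{e_i}(S_i)+\eta z(e_i)\ge\delta_{|S_i|}+\eta z_{i+h}-O(\sqrt\zeta).$$

On the other hand, (3) and Proposition IV.1(i) give

$$\sum_{i\le m}c_{e_i}(S_i)=\frac{\delta_{t'-m}-\delta_{t'}+O(\zeta)}{2p}=\sum_{i\le m}\delta_{|S_i|}+O(\zeta v).$$

Combining the two, for large $r$,

$$\sum_{i\le m}z_i-\sum_{i\le m}z(e_i)\le h+O(\sqrt\zeta\,v/\eta)\le\kappa t.$$

The left-hand side equals the sum of $|z(j)-z_m|$ over the symmetric difference in the statement. At most $\sqrt\kappa\,t$ terms exceed $\sqrt\kappa$, and at most $\gamma t$ terms do not. ∎

### B. Upper bounds on the DFR

*Proof of Theorem III.1(c) and of the upper bound in (b).* Let $\Delta=o(v)$, and assume the conclusions of Proposition IV.1.

*Step 1: what a failure implies.* Consider a moment when all wrong flips so far lie in a set $W$ of at most $k+1$ columns. Suppose that $R\ne\varnothing$, and put $S=R\setminus W\subseteq E$.

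Some bit has score at least $\delta_{|S|}-o(1)$. For $S\neq\varnothing$ this follows from Proposition IV.1(iii). For $S=\varnothing$, every column of $R$ has score $1-o(1)$. In particular, the syndrome is nonzero.

As $\Delta=o(v)$, the selected bit also has score at least $\delta_{|S|}-o(1)$. If this bit is some $j\in W$, then

$$
\begin{aligned}
c_j(S)&\ge\delta_{|S|}-o(1)&&\text{if the flip is wrong},\\
c_j(S)&\le-\delta_{|S|}+o(1)&&\text{if the flip is correct}.
\end{aligned}\tag{10}
$$

Indeed, $c_j(R)=c_j(S)+o(1)$ for $j\notin R$, and $c_j(R)=-c_j(S)+o(1)$ for $j\in R$.

With at most $k$ wrong flips, the decoder cannot stop early at a nonempty residual, and it empties $R$ within $t+2k$ iterations. So a failure implies $k+1$ wrong flips. Let $W$ be the set of columns involved in the first $k+1$ of them.

We call these flips *special*. When two of them are consecutive wrong flips of the same column, we also call special the correct flip of that column lying between them. There are $L\le2k+1$ special flips. Let $S_1\supseteq\dots\supseteq S_L$ be the corresponding sets $S$, and let $u_l=|S_l|$.

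We take a union bound over the following data:

- the sets $W$ and $E\cap W$, and the column and type of each special flip, for which there are $r^{O(1)}$ choices;
- the *chain* $J_1\supseteq\dots\supseteq J_L$ of the index sets that $S_1,\dots,S_L$ occupy in the list of $E\setminus W$.

*Step 2: the cost of fixed data.* Given $E\cap W$, the list of $E\setminus W$ is uniformly random. After a fixed permutation of the indices, the sets $S_l$ are prefixes of it, so Proposition IV.3 applies. We claim that all the inequalities (10) hold with probability at most

$$\exp\Big(-\theta v\sum_{l\text{ wrong}}\delta_{u_l}+o(v)\Big). \tag{11}$$

Consider a special wrong flip of $j$, with set $S$ of size $u$. If the next flip of $j$ is special, let $S'$ be its set. Otherwise let $S'=\varnothing$, for which $c_j(S')=-\delta_0$. Put $u'=|S'|$, and define $A>0$ and $\theta'\in[0,\theta]$ by

$$Ae^{-\theta'x}=\cosh\theta-x\,\delta_{u-u'}\sinh\theta\qquad\text{for }x=\pm1. \tag{12}$$

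By (10),

$$\sum_{y\in N(j)}\big(\theta'X_{S'}(y)-\theta X_S(y)\big)\ge v(\theta'\delta_{u'}+\theta\delta_u)-o(v). \tag{13}$$

For the independent chains, (12) says that

$$\mathbb E\big[e^{\theta'Y_{u'}(y)-\theta Y_u(y)}\mid Y_0(y),\dots,Y_{u'}(y)\big]=A.$$

The intervals $(u',u]$ belonging to one column are disjoint, and different columns share only $o(v)$ checks. By Proposition IV.3, the exponential of the sum of the $k+1$ left-hand sides of (13) therefore has expectation $e^{o(v)}\prod A^v$. Markov's inequality bounds the probability by

$$e^{o(v)}\prod\big(Ae^{-\theta'\delta_{u'}}e^{-\theta\delta_u}\big)^v,$$

where both products run over the special wrong flips. By convexity and (12),

$$Ae^{-\theta'\delta_{u'}}\le\cosh\theta-\delta_u\sinh\theta\le1+o(1),$$

because $\delta_u\ge\delta_t$ and $\cosh\theta-\delta\sinh\theta=1$. This proves (11).

*Step 3: summing with offsets.* Each bound (11) is at most $e^{-(k+1)Dv+o(v)}$. Fix $0<\gamma<1/4$. By Lemma V.1, outside a rare event, every $J_l$ differs from a final segment of the list in at most $2\gamma t$ indices. The number of such chains is at most

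$$\big((t+1)\,e^{t\,\mathrm{Ent}(2\gamma)}\big)^{2k+1},$$

where $\mathrm{Ent}$ is the binary entropy in nats. Since $\gamma$ is arbitrary, the upper bound in (b) follows.

*Step 4: summing without offsets.* Now all chains must be counted, but late wrong flips cost more. From $\delta_u\ge\delta_t(1+2p(t-u))$ we get

$$\theta v\,\delta_u\ge Dv+2\alpha^2D\,(t-u)-o(v).$$

A chain is specified by giving, for each index, the number $i$ of sets $J_l$ that omit it. These sets correspond to the last $i$ special flips. At least $\lceil i/2\rceil$ of those flips are wrong, since each special correct flip is followed by its own special wrong flip.

The sum of (11) over all chains is therefore at most

$$e^{-(k+1)Dv+o(v)}\Big(\sum_{i\ge0}e^{-2\alpha^2D\lceil i/2\rceil}\Big)^t=e^{-(k+1)Dv+o(v)}\big(\coth(\alpha^2D)\big)^t.$$

Since $t/v\to\beta/\alpha$, this proves (c). ∎

### C. Lower bound on the DFR

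*Proof of Theorem III.1(a).* Fix $\varepsilon>0$ with $\delta+4\varepsilon<1$, and fix a set $W$ of $k+1$ columns. We condition on $E\cap W=\varnothing$, which has probability $1-o(1)$.

*Step 1: a set of misleading errors.* By Proposition IV.3, for fixed real numbers $(f_j)_{j\in W}$,

$$\frac1v\ln\mathbb E\exp\Big(v\sum_{j\in W}f_j\,c_j(E)\Big)\to\sum_{j\in W}\ln(\cosh f_j-\delta\sinh f_j).$$

The Gärtner–Ellis theorem [19, Theorem 2.3.6] states that, when such a limit is everywhere finite and differentiable, a large deviation principle holds with its Legendre transform as rate. Here the rate is $\sum_jI(c_j)$, where

$$I(c)=\frac{1+c}2\ln\frac{1+c}{1-\delta}+\frac{1-c}2\ln\frac{1-c}{1+\delta},\qquad I(\delta)=D.$$

Put $K=(k+1)I(\delta+4\varepsilon)$. With probability at least $e^{-Kv-o(v)}$,

$$c_j(E)>\delta+4\varepsilon\quad\text{for all }j\in W. \tag{14}$$

This holds along every sequence of keys in $\mathcal K_r$, hence uniformly.

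Let $T=\lfloor\gamma t\rfloor$, for a small constant $\gamma>0$. We also require that

$$\text{no }T\text{ errors have total overlap above }\varepsilon v\text{ with a column of }W. \tag{15}$$

For $j\in W$ and a newly drawn error $s$, (2) bounds the conditional mean of $e^{(K+2)g(s,j)/\varepsilon}$ by a constant $C$. Hence (15) fails with probability at most $(k+1)\binom tTC^Te^{-(K+2)v}$. Choose $\gamma$ so small that this is $O(e^{-(K+1)v})$ and $\delta^{1-\gamma}<\delta+\varepsilon$.

Finally, we require that all offsets in $W$ equal $\Delta$. This event is independent of $E$ and has probability $r^{-O(1)}$. Altogether, with probability at least $e^{-Kv-o(v)}$, it holds together with (14), (15) and Proposition IV.1(i). Fix such an error and such offsets.

*Step 2: an early low flip, or a failure.* Call a column of $W$ *fresh* if it has not been flipped. Call a flip *low* if its score is below $\delta+\varepsilon$.

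Consider the first $T$ iterations, as long as at most $k$ wrong flips have occurred. There is a fresh column, and by (14) and (15) every fresh column has score at least $\delta+2\varepsilon-o(1)$. So the decoder does not stop, and monotonicity gives, at each iteration,

$$\Pr[\text{low flip}\mid\text{past}]\le n\Pr[\text{fresh flip}\mid\text{past}]. \tag{16}$$

Suppose that the first $T$ iterations contain no low flip and at most $k$ wrong flips. By (3), the bias grows by at least $2pT(\delta+\varepsilon)$. However, the residual differs in at most $k$ columns from a subset of $E$ of size at least $t-T$. By Proposition IV.1(i), the growth is at most

$$\delta_{t-T}-\delta_t+o(1)\le2pT\,\delta^{1-\gamma}+o(1).$$

This is a contradiction, since $pT\to\alpha\beta\gamma>0$. So a low flip or the $(k+1)$-th wrong flip occurs within $T$ iterations. We stop at the first of these events.

*Step 3: the failure is not much less likely.* Let $U=0$ once a low flip has occurred. Otherwise let $U=(n+1)^m$, where $m$ is the number of fresh flips so far. By (16), the stopped process $U$ is a submartingale, and it starts at 1.

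Fresh flips are wrong, so $U\le(n+1)^{k+1}$. Hence $U>0$ at the stopping time with probability at least $(n+1)^{-(k+1)}$. In that case $k+1$ wrong flips have occurred, and the decoder needs at least $t+2k+2$ iterations.

Thus $\mathrm{DFR}\ge e^{-Kv-o(v)}$. Letting $\varepsilon\to0$ proves (a). Since BF-Max$_\Delta$ is monotone, this also completes (b). ∎

## VI. Conclusion

For almost all admissible QC-MDPC keys, with $v$ and $t$ proportional to $\sqrt r$, we have determined the best failure exponent of monotone bit flipping with any fixed number of extra iterations. BF-Max achieves it when its counters start from random offsets. The unmodified decoder achieves it with a bounded number of further iterations. Whether $k_0$ can be replaced by zero remains open.

The results are asymptotic and do not certify concrete parameters. The term $o(v)$ absorbs factors such as $n^{k+1}$, and for $(r,v,t)=(12323,71,134)$ the value $Dv\approx6.6$ is still below $\ln n$. Our proofs also keep $k$ fixed. They do not describe how the linear growth of the exponent ends when $k$ grows and the near-codewords studied in [10], [12] become relevant.
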